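# A Sharp Threshold for Competition in Random Unsplittable Stable Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxed unsplittable stable allocation problem, jobs of different sizes are assigned whole to machines that may be overfilled by one job. Cseh and Dean studied its job-optimal and machine-optimal solutions and observed that the rural hospital theorem fails. We ask how far apart these two solutions are when preference lists are complete, independent and uniformly random. In stable marriage, one surplus agent makes the two solutions nearly coincide. We show that with sizes the required imbalance is $\sigma\sqrt{2n\ln\ln n}$, where $n$ is the number of machines and $\sigma>0$ is explicit. We assume a fixed common capacity, finitely many fixed job sizes that each have a positive share, and imbalance $o(n)$. We also assume that the number of jobs needed to fill a machine depends on their sizes. Below the threshold, almost every job has different machines in the two solutions, and the jobs' average rank is $n^{o(1)}$ in one and $n^{1-o(1)}$ in the other. Above it, whichever side is in surplus, almost every job has the same machine in all stable solutions.

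## 1 Introduction

Suppose that $N$ jobs are to be placed on $n$ machines. Jobs have sizes and cannot be split, machines have capacities, and each side ranks the other. In the *relaxed* model of Dean, Goemans and Immorlica [6], a machine admits jobs in order of preference until its capacity is reached or exceeded. Cseh and Dean [4] showed that this model has a machine-optimal stable solution $x_{\rm mopt}$ as well as a job-optimal one $x_{\rm jopt}$, and that $x_{\rm mopt}$ minimizes total congestion. They also gave small instances whose stable solutions assign different sets of jobs, so the rural hospital theorem fails. We ask whether this failure matters on a typical large instance.

For stable marriage [7] with uniformly random lists, the distance between the extreme solutions is well understood. If both sides have $n$ members, the proposing side obtains average rank about $\ln n$ and the other about $n/\ln n$ (Pittel [13]). Ashlagi, Kanoria and Leshno [1] discovered that a single extra agent closes this gap: almost everyone then has a unique stable partner, and the short side is favored whoever proposes. Sharper estimates and simpler proofs appear in [14, 3, 12]. The effect can weaken when lists are short [9, 15]. Large sets of stable solutions are also known to arise from localized preferences [16], and from contracts with different financial terms [2], where the rural hospital theorem fails as well.

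We keep the uniform complete lists of [1] and introduce job sizes. A full machine holds on average some number $\kappa$ of jobs, so the natural imbalance is $N-\kappa n$. For identical machines and finitely many sizes, we prove that the gap between the extreme solutions survives while this imbalance is less than $\sigma\sqrt{2n\ln\ln n}$ in absolute value, and closes beyond that point. The constant $\sigma$ is positive unless every full machine holds the same number of jobs, in which case the model is the ordinary hospitals/residents problem. We also determine the average ranks: asymptotically outside the window, and on a doubly logarithmic scale inside it. We are not aware of an earlier threshold of this kind for stable matchings.

The reason for the formula is as follows. The number of jobs needed to fill all machines fluctuates by about $\sigma\sqrt n$, depending on how the sizes are grouped. Whenever the Gale–Shapley algorithm doubles its number of proposals, it regroups a constant fraction of the jobs. It therefore has about $\ln n$ nearly independent chances to absorb the imbalance, and the best of them absorbs $\sigma\sqrt{2n\ln\ln n}$. The same mechanism underlies the Darling–Erdős theorem [5]. Most of our work goes into extracting this independence from the two algorithms, which require different arguments.

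## 2 Background and Preliminaries

### 2.1 Relaxed Unsplit Stable Assignments

**Stability.** All machines have capacity $q$, and the job sizes are $0<s_1<\dots<s_d$. A job of size $s_i$ has *type* $i$. A machine is *full* if its load is at least $q$. Following [4], an assignment is *relaxed unsplit* if each job is on at most one machine and no machine stays full when its worst job is removed. Thus a machine holds at most $K=\lceil q/s_1\rceil$ jobs.

An unused edge $jm$ *blocks* if $j$ is unassigned or prefers $m$ to its machine, and the jobs on $m$ that $m$ prefers to $j$ have total size less than $q$. A *solution* is a relaxed unsplit assignment with no blocking edge. We write $u(x)$ for the number of unassigned jobs in a solution $x$, and $v(x)$ for the number of machines that are not full. Our lists are complete, so these cannot both be positive. The *average rank* $R(x)$ is the mean position of a job's machine on its list. A first choice counts as $1$, and an unassigned job counts as $n$.

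**The Two Algorithms.** In the job-proposing algorithm, an unassigned job proposes to its next machine. That machine drops its worst job for as long as it remains full without it. In the reversed algorithm, a machine that is not full proposes to its next job, which keeps its best offer. We use the following results of [6] and [4, Theorems 2 and 3]. The algorithms return solutions $x_{\rm jopt}$ and $x_{\rm mopt}$, respectively. In any solution, each job is at most as well off as in $x_{\rm jopt}$ and at least as well off as in $x_{\rm mopt}$.

### 2.2 Random Instances

Fix $q$, the sizes, and $p_0>0$. There are exactly $p_iN$ jobs of type $i$. The vector $p$ may depend on $n$, but all $p_i\ge p_0$. We assume throughout that
$$\lceil q/s_1\rceil>\lceil q/s_d\rceil. \tag{1}$$
If (1) fails, a machine is full exactly when it holds $K$ jobs, and sizes play no role.

**Scores.** As in [13], each edge has independent uniform scores $a_{jm},b_{jm}\in[0,1]$. Jobs prefer small $a$ and machines prefer small $b$. In a relaxed unsplit assignment, the *threshold* $\theta_j$ is the $a$-score of $j$'s edge, or $1$ if $j$ is unassigned. The threshold $\theta_m$ is the largest $b$-score on $m$ if $m$ is full, and $1$ otherwise. An unused edge blocks exactly when $a_{jm}<\theta_j$ and $b_{jm}<\theta_m$. Put
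$$A(x)=\sum_j\theta_j,\qquad B(x)=\sum_m\theta_m .$$
Note that $u(x)\le A(x)$ and $v(x)\le B(x)$.

**Words.** A word of types is *open* if its total size is less than $q$. It is *closed* if it is not open but all its proper prefixes are. Draw independent letters with law $p$ until the word is closed, and let $X\in\mathbb Z^d$ count the letters of each type. Writing $|\cdot|$ for the $1$-norm, define
$$\kappa=\mathbb E|X|,\qquad \sigma^2=\min\{\operatorname{Var}(\alpha\cdot X):\alpha\cdot p=1\}.$$
So $\sigma$ measures how far the best weighted count of jobs is from being the same on all full machines. The *imbalance* and the *window width* are
$$\Delta=N-\kappa n,\qquad W=\sigma\sqrt{2n\ln\ln n}.$$

**Conventions.** We assume $\Delta=o(n)$. Since $\kappa\ge1+p_1$, we have $n<N=O(n)$ for large $n$. Put
$$\ell=\ln n,\qquad L=\ln\frac{n}{|\Delta|+\sqrt n},$$
so that $L\to\infty$. An event holds *w.h.p.* if its probability tends to $1$. It holds *quite surely* (q.s.) if it fails with probability $O(n^{-k})$ for every $k$. The notation $\tilde O$ hides powers of $\ell$, and $c$ denotes positive constants. Constants may depend on $q$, the sizes and $p_0$.

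## 3 The Window of Balance

Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. Our main result is the following.

**Theorem 1.** *In the model of Section 2.2, suppose that (1) holds, $\Delta=o(n)$, and $\Delta/W\to z\in[-\infty,\infty]$.*

*(a) If $|z|<1$, then w.h.p. all but $o(n)$ jobs have different machines in $x_{\rm jopt}$ and $x_{\rm mopt}$, and*
$$R(x_{\rm jopt})=\exp\big((\ln n)^{z_+^2+o(1)}\big),\qquad R(x_{\rm mopt})=n\exp\big(-(\ln n)^{z_-^2+o(1)}\big).$$

*(b) If $|z|>1$, then w.h.p. all but $o(n)$ jobs have the same machine in every solution, and every solution $x$ satisfies*
$$R(x)=(1+o(1))\cdot\begin{cases} n/\ln(n/\Delta)&\text{if }z>1,\\ \kappa^{-1}\ln(n/|\Delta|)&\text{if }z<-1.\end{cases}$$

For example, take hospitals with two posts and applicants who are singles (size 1) or couples (size 2). Lemma 1 below gives $\kappa=1+p_1$ and $\sigma^2=p_1^2(1-p_1)/(1+p_1)$. With equally many singles and couples, the window is $|N-3n/2|<\sqrt{(n\ln\ln n)/6}$. We make no claim about the boundary case $|z|=1$.

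The hypotheses of Theorem 1 are in force for the rest of the paper. We begin by computing $\sigma$.

For an open word $w$, let $\pi(w)$ be the product of the probabilities of its letters. Let $\nu(w)\in[1,K]$ be the expected number of further letters needed to close it. For closed words put $\nu=0$. Then $\kappa=\nu(\emptyset)=\sum_w\pi(w)$, where sums over $w$ always range over open words. Define vectors indexed by types:
$$g_w(i)=1+\nu(wi)-\nu(w),\qquad \beta=\frac1\kappa\sum_w\pi(w)g_w,\qquad \alpha=\mathbf 1-\beta .$$
We have $p\cdot g_w=p\cdot\beta=0$ and $\alpha\cdot p=1$. Since $\nu(wi)\le\nu(w)$, we also have $\alpha\ge0$.

**Lemma 1.** *We have*
$$\sigma^2=\operatorname{Var}(\alpha\cdot X)=\sum_w\pi(w)\sum_ip_i\,(g_w(i)-\beta_i)^2,$$
*and $\sigma$ is bounded away from $0$. If $\mu(p+y)$ denotes the mean of $X$ under the letter distribution $p+y$, then*
$$\mu(p+y)=\kappa\big(p+y+(\beta\cdot y)p\big)+O(|y|^2). \tag{2}$$

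*Proof.* By telescoping, $|X|-\kappa$ is the sum of $g_w(i)$ over the steps in which a letter $i$ is appended to a word $w$. If $p\cdot\beta'=0$, then $(\mathbf 1-\beta')\cdot X-\kappa$ is the corresponding sum of the martingale differences $g_w(i)-\beta'_i$. Its variance is $\sum_w\pi(w)\sum_ip_i(g_w(i)-\beta'_i)^2$, which is minimized at $\beta'=\beta$.

If $\sigma=0$, then $\alpha\cdot X$ is constant on closed words. The word consisting of $K-1$ ones followed by $i$ is closed for every $i$, so all $\alpha_i$ are equal. All closed words then have the same length, contrary to (1). Compactness of the range of $p$ gives a uniform lower bound on $\sigma$.

Taking expectations of the telescoping sum under $p+y$ gives
$$\mathbb E_{p+y}|X|=\kappa+\sum_w\big(\pi(w)+O(|y|)\big)\,g_w\cdot y=\kappa(1+\beta\cdot y)+O(|y|^2).$$
By Wald's identity, $\mu(p+y)$ is this number times $p+y$. ∎

### 3.1 The Algorithms in Continuous Time

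We treat both algorithms at once, speaking of *proposers* and *receivers*. A receiver's threshold is defined from its current holding, as in Section 2.2, and never increases. A proposer $P$ starts with threshold $\theta_P=0$.

The *active* proposer is the first one, in a fixed order, that is unassigned (for jobs) or not full (for machines) and has $\theta_P<1$. It raises $\theta_P$ at unit speed and proposes to $r$ when $\theta_P$ passes its score for $r$. The proposal is accepted exactly when $r$'s score for $P$ is below $\theta_r$. We call an accepted proposal a *hit*.

At termination, all thresholds agree with those of the output. For the reversed algorithm, this is because a full machine still holds the job it acquired last. Hence the run lasts for time $A(x_{\rm jopt})$ or $B(x_{\rm mopt})$, which is at most $N$.

Give each receiver an independent *stream*, a unit-rate Poisson process of points (time, value) in $[0,\infty)\times[0,1]$. Regard a point as a proposal from the proposer active at that time, with the receiver's score equal to its value. The receiver's *ideal* holding and threshold at time $t$ are those it would have after all these proposals up to $t$. Repeated proposals from one proposer count as distinct here.

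**Lemma 2.** *Either algorithm can be run from the streams and an independent auxiliary Poisson process, using at time $t$ only their points up to $t$, so that w.h.p. the following hold throughout the run. All but $\ell^{15}$ receivers have their ideal holdings and thresholds. All real and ideal thresholds of receivers are at most $\varphi(t)=\ell^2/(1+t)$.*

*Proof.* We observe only the hits. For an edge $Pr$, let $E_{Pr}$ be the union of the rectangles $[0,\theta_P]\times[0,\theta_r]$ over the past. Given the history, the score pairs of the edges not yet hit are independent, and each is uniform outside its region $E_{Pr}$. So while $P$ is active and $Pr$ has not been hit, hits at $r$ with value in $dy\subset[0,\theta_r]$ occur at rate $dy/(1-\operatorname{area}E_{Pr})$.

We realize these rates as follows. A stream point below $\theta_r$ is a hit unless $Pr$ was hit before, in which case it is *vetoed*. The remaining rate is supplied by *extra* hits from the auxiliary process. Vetoes and extra hits are *faults*. A receiver without faults has its ideal holding and threshold.

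By Chernoff bounds on dyadic time intervals, q.s. the streams satisfy the following for all $t\le N$:

1. If $\varphi(t)<1$, every stream has at least $K+1$ points in $[0,t]\times[0,\varphi(t)]$.
2. Every stream has at most $\ell^4$ points below the graph of $\varphi$ up to time $t$.
3. At least $n/10$ streams have no point in $[0,t]\times[0,1/(1+t)]$.

For property 3, the rectangle lies within a dyadic rectangle of area 2, and $e^{-2}>1/10$.

Interrupt the run as soon as one of these properties fails, or one of the following occurs: a receiver has two faults; $n/20$ receivers have faults; a proposer has $\ell^4$ hits; some $\theta_P$ reaches $\ell^7(1+t)/n$. Until then, property 1 bounds all real and ideal receiver thresholds by $\varphi(t)$. Thus $\theta_P\theta_r\le\ell^9/n$, and $\operatorname{area}E_{Pr}=O(\ell^{10}/n)$.

A proposer holds at most $K$ edges and loses each at rate at most $2\varphi(t)$. Since $\int_0^N\varphi=O(\ell^3)$, q.s. no proposer reaches $\ell^4$ hits. By property 3, the active proposer makes hits at rate at least $n/(30(1+t))$. So q.s. every wait for a hit that starts at a time $t$ lasts at most $\ell^2(1+t)/n$. It follows that $\theta_P\le2\ell^6(1+t)/n$, and the threshold condition does not interrupt the run either.

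Finally, fix a receiver $r$. Its extra hits have total integrated rate $O(\ell^{13}/n)$. By property 2, at most $\ell^4+1$ proposers hit $r$. While $1+t\in[2^k,2^{k+1}]$, each of them is active for time $O(\ell^72^k/n)$ and causes vetoes at rate at most $\ell^22^{-k}$. Summing over the $O(\ell)$ values of $k$, faults at $r$ have integrated rate $O(\ell^{14}/n)$.

The probability of two faults at $r$ is therefore $O(\ell^{28}/n^2)$, and the expected total number of faults is $O(\ell^{14})$. So w.h.p. the run is never interrupted and has at most $\ell^{15}$ faults. ∎

We call receivers with a fault *faulty*.

### 3.2 An Iterated Logarithm Lemma

For each algorithm we will construct a process $Y(T)$ on $[T_0,N]$, where $1\le T_0\le\ell$ is deterministic, and a possibly random horizon $\tau\le N$. They will have the following properties, uniformly in $T$.

* **(Y1)** There are variables $Z(T)$, each a sum of $O(n)$ independent, centered, uniformly bounded variables with total variance $(1+o(1))\sigma^2n$. The variables $Z(\ell^4),Z(\ell^8),Z(\ell^{12}),\dots$ are independent. For any deterministic set of at most $\ell^2$ times, w.h.p. $|Y(T)-Z(T)|\le\sqrt n$ for all $T\le\tau$ in the set.
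* **(Y2)** If $n^{-0.7}\le h\le1$, then $\Pr\big(|Y(e^hT)-Y(T)|>h^{1/4}\sqrt n\big)=O(\exp(-ch^{-1/4}))$.
* **(Y3)** W.h.p., $|Y(T')-Y(T)|\le\sqrt n$ whenever $|\ln(T'/T)|\le n^{-0.6}$.

**Lemma 3.** *Assume (Y1)–(Y3), and fix $\gamma\in(0,1]$ and $\zeta>0$.*

*(a) If $\zeta^2>\gamma$, then w.h.p. $|Y(T)|\le\zeta W$ for all $T\in[T_0,\tau]$ with $\ln T\le2\ell^\gamma$. For $\gamma=1$ this covers all of $[T_0,\tau]$.*

*(b) If $\zeta^2<\gamma<1$, then w.h.p. either $\tau<\exp(\ell^\gamma)$, or $Y$ takes both a value above $\zeta W$ and a value below $-\zeta W$ on $[\ell^4,\exp(\ell^\gamma)]$.*

*Proof.* We use Kolmogorov's exponential bounds [11]. A sum of independent, centered, uniformly bounded variables with variance $V$ exceeds $x\sqrt V$ with probability $\exp(-(1+o(1))x^2/2)$, provided $x\to\infty$ and $x=o(\sqrt V)$. Hence, for fixed $\zeta'>0$,
$$\Pr(\pm Z(T)\ge\zeta'W)=\ell^{-\zeta'^2+o(1)}.$$

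(a) Choose $\zeta'<\zeta$ and $\eta\in(0,1)$ with $\gamma+\eta<\zeta'^2$. Take a grid of mesh $\ell^{-\eta}$ in $\ln T$, starting at $T_0$. It has $O(\ell^{\gamma+\eta})$ points in the given range. So w.h.p. $|Y|\le\zeta'W+\sqrt n$ at all of them up to $\tau$.

Halve the mesh repeatedly until it is at most $n^{-0.6}$. At mesh $h$ there are $O(\ell/h)$ neighboring pairs, and $\sum_h(\ell/h)\exp(-ch^{-1/4})=o(1)$. By (Y2), w.h.p. every increment at mesh $h$ is at most $h^{1/4}\sqrt n$. Approach any $T\le\tau$ from below through these grids, and use (Y3) for the last step. The total change is $O(\sqrt n)=o(W)$.

(b) Choose $\zeta'>\zeta$ with $\zeta'^2<\gamma$. The interval contains $\ell^{\gamma-o(1)}$ powers of $\ell^4$. By independence, w.h.p. $Z$ is at least $\zeta'W$ at one of them and at most $-\zeta'W$ at another. Now apply (Y1). ∎

## 4 The Machine-Optimal Solution

In this section the jobs are the receivers, and $\tau=B(x_{\rm mopt})$ is the duration of the run. We show that the state at a fixed time essentially arises by dealing a shuffled deck of jobs to the machines.

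### 4.1 Dealing the Jobs

Let $F$ be a random set of jobs whose law is invariant under permutations of the jobs. Let $\mathcal G$ be a $\sigma$-field that determines $F$. We call $F$ a *deck* if, given $\mathcal G$, its members (the *cards*) are turned over in uniformly random order. A decision about a card is *blind* if it depends only on $\mathcal G$ and the earlier cards. Part (a) below is a finite form of the predictable sampling theorem [8].

**Lemma 4.** *(a) If each card is blindly placed in a free cell of a row of $|F|$ cells, then the row is in uniformly random order given $\mathcal G$.*

*(b) Let $f$ be a bounded function of the type with $p\cdot f=0$, let $k\ge1$, and select cards blindly. With probability $1-O(e^{-cx^2})$, for every $l\le k$ the sum of $f$ over the first $l$ selected cards is at most $x\sqrt k$ in absolute value.*

*Proof.* (a) Each final row arises from exactly one order of the deck.

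(b) Place the selected cards from the left and the others from the right. By (a) and the invariance of $F$, the row is distributed as an initial segment of a uniform permutation of all jobs. It therefore suffices to bound the partial sums $S_l$ of $f$ along such a permutation. For $l\le N/2$, the ratio $S_l/(N-l)$ is a martingale with increments $O(1/N)$, so the maximal form of Azuma's inequality applies. Since $S_N=0$, larger $l$ are handled by reversing the permutation. ∎

The *$T$-leader* of a job is its stream point of least value among those with time at most $T$. The *owner* of a point is the machine active just before its time. Points after $\tau$ have no owner. Let $F(S,T)$ be the set of jobs that have a $T$-leader with time in $(S,T]$. Jobs belong to this set independently, each with probability $(1-e^{-T})(1-S/T)$.

**Claim 1.** *Let $S<T<T'$, and let $F$ be $F(S,T)$ or $F(S,T)\cap F(T,T')$. Order $F$ by the times of the $T$-leaders. Let $\mathcal G$ contain all the randomness except which job of $F$ has which of these times. Then $F$ is a deck, and the owner of each card's leader is determined blindly.*

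*Proof.* List a stream's points in $[0,T]$ by value. Their times are independent and uniform, and independent of the values and of all later points. So, given everything else, the leader times of the jobs in $F$ are independent and uniform on $(S,T]$. The owner at the $k$th of these times depends only on earlier points. These are known from $\mathcal G$ and the first $k-1$ cards. ∎

The *deal at time $T$* starts with an empty word on each machine and goes through $F(0,T)$ in order. If a card's leader has an owner whose word is open, the card's type is appended to that word. Otherwise the card is discarded.

Let $Y(T)$ be the sum of $g_w(i)$ over all steps that append a letter $i$ to a word $w$. Let $D(T)\ge0$ be the sum of $\nu$ over the $n$ final words, and put $U(T)=N-|F(0,T)|$. By telescoping, a machine with final word $w$ contributes $\operatorname{length}(w)+\nu(w)-\kappa$ to $Y(T)$.

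**Claim 2.** *W.h.p., for all $T\le\tau$,*
$$D(T)=Y(T)-\Delta+U(T)+\tilde O(1), \tag{3}$$
$$Y(T)=\tilde O(\sqrt n),\qquad U(T)=Ne^{-T}+\tilde O(\sqrt n). \tag{4}$$
*Moreover,*
$$D(\tau)\le Kv(x_{\rm mopt})+\tilde O(1)\le K\tau+\tilde O(1). \tag{5}$$

*Proof.* At time $T$, a job that is not faulty is held by the owner of its $T$-leader. Consider a machine that neither holds a faulty job nor owns the leader of one. Its word lists its real jobs in order of preference, and it discards nothing. There are $\tilde O(1)$ other machines, and each owns at most $K$ leaders of jobs that are not faulty. So only $\tilde O(1)$ cards are discarded. This gives (3) and (5).

For fixed $T$, (4) holds q.s. by Hoeffding's inequality and by Lemma 4(b), applied for each $w$ to the cards appended to $w$. Take a union bound over a grid of mesh $1/n$. Quite surely each grid interval contains at most $\ell$ stream points, and each new point changes at most two words. ∎

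### 4.2 Fluctuations of the Deal

We now verify (Y1)–(Y3) with $T_0=\ell/3$.

**Claim 3.** *The process $Y$ satisfies (Y2) and (Y3).*

*Proof.* Let $T'=e^hT$, and call the jobs of $F(T,T')$ *movers*. Except with probability $e^{-chn}$, there are at most $k=2hN$ of them. Between any two times in $[T,T']$, only the owners of the movers' leaders at those two times can have different words. Taking $h=2n^{-0.6}$ and a union bound over overlapping intervals proves (Y3).

For (Y2), run the deal at time $T$ alongside a second deal that omits the movers. Just before a card of type $i$, let $w$ and $w^-$ be its owner's words in the two deals. Put $g=0$ for closed words and for cards without an owner. The deal at time $T'$ consists of the second deal followed by the deck $F(T,T')$. Hence
$$Y(T')-Y(T)=\Sigma_1-\Sigma_2-\Sigma_3,$$
where $\Sigma_1$ is the contribution of $F(T,T')$ to $Y(T')$, and
$$\Sigma_2=\sum_{F(0,T)\cap F(T,T')}g_{w^-}(i),\qquad \Sigma_3=\sum_{F(0,T)}(g_w-g_{w^-})(i).$$

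The first two sums have at most $k$ terms. In the third, $g_w\ne g_{w^-}$ requires that the owner has already received a mover and that $w^-$ is open. There are at most $(K+1)k$ such steps.

Each sum runs over a deck of Claim 1. Split it according to the blindly determined word or pair of words, and apply Lemma 4(b) to each of the boundedly many parts. The probability that the total exceeds $h^{1/4}\sqrt n$ in absolute value is $O(\exp(-ch^{-1/2})+e^{-chn})$. This suffices for $h\ge n^{-0.7}$. ∎

**Claim 4.** *If $|\Delta|\le n^{0.6}$, then $Y$ satisfies (Y1).*

*Proof.* Fix $T\ge T_0$, and put
$$S=T/\ell^4,\qquad F=F(S,T),\qquad n_w=\lfloor n\pi(w)-n/\ell^3\rfloor .$$
In the deal at time $T$, *mark* the first $n_w$ cards of $F$ that are appended to $w$, for each open word $w$. Marking is blind for both decks $F$ and $F(0,T)$. The estimates below hold q.s. on the event that $T\le\tau$ and the conclusions of Claim 2 hold. We do not condition on that event.

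*Step 1: each word receives its $n_w$ marked cards.* Let $C_w$ be the number of cards appended to $w$. Let $C'_w$ be the number of machines whose final word has prefix $w$. Then $C'_\emptyset=n$, and Lemma 4(b) gives $C'_{wi}=p_iC_w+\tilde O(\sqrt n)$. For open $w$, (3) and (4) give
$$0\le C'_w-C_w\le D(T)=O(n^{2/3}).$$
By induction on length, $C_w=n\pi(w)+O(n^{2/3})$. Only $O(n/\ell^4)$ jobs lie outside $F$, so at least $n_w$ cards of $F$ are appended to $w$.

*Step 2: unmarked jobs are negligible.* There are $N-\sum_wn_w=O(n/\ell^3)$ of them. By Lemma 4(b) with $x=\ell$, they contribute $o(\sqrt n)$ to $Y(T)$. The sum of $\beta$ over them is also $o(\sqrt n)$, by the same lemma applied to $F(0,T)$ and to its randomly ordered complement. The sum of $\beta$ over all jobs is zero. Therefore
$$Y(T)=\sum_{\text{marked cards}}(g_w-\beta)(i)+o(\sqrt n). \tag{6}$$

*Step 3: replacing the cards by independent letters.* In a row of $|F|$ cells, reserve a block of $n_w$ cells for each $w$, at the start of the row. Place each marked card in its block and each unmarked card of $F$ outside the blocks. If the prescribed region is already filled, use any free cell. When Step 1 holds, this exception never occurs. By Lemma 4(a), the row is uniformly ordered given $F$ and the history up to time $S$.

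A uniform row with the same type counts can also be generated as follows. Draw a sequence $\xi$ of $|F|$ independent letters with law $p$. For each letter that occurs too often, choose its surplus occurrences uniformly at random. Overwrite these occurrences with the missing letters in random order. Using fresh randomness, we sample $\xi$ from its conditional law given the actual row. Define
$$Z(T)=\sum_w\ \sum_{k\in\text{block }w}(g_w-\beta)(\xi_k).$$
In the negligible case $|F|<\sum_wn_w$, we use entirely fresh letters instead.

The letters in the blocks are independent with law $p$, even given the history up to $S$ and the fresh randomness used for earlier times. Also, $Z(T)$ uses no stream or auxiliary points after $T$. This gives the independence required in (Y1), and Lemma 1 gives the variance.

Quite surely, $O(\ell\sqrt n)$ cells are overwritten. By symmetry, the set of cells changed from $i$ to $i'$ is uniform given its size. Such a change alters the sum by $(g_w-\beta)(i')-(g_w-\beta)(i)$ in block $w$, and by zero outside the blocks. Since $\sum_w\pi(w)(g_w-\beta)=0$, this quantity has average $O(\ell^{-3})$ over the cells. By Hoeffding's inequality for sampling without replacement, the sum in (6) differs from $Z(T)$ by $O(\sqrt n/\ell^2)+\tilde O(n^{1/4})=o(\sqrt n)$. ∎

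These claims yield the following description of $x_{\rm mopt}$.

**Theorem 2.** *W.h.p. the following hold for $\tau=B(x_{\rm mopt})$.*

*(a) $\tau\ge(1-o(1))L$, $\ A(x_{\rm mopt})=(1+o(1))N/\tau$, and $u(x_{\rm mopt})=o(n)$.*

*(b) If $|z|<1$, then $\ln\tau=\ell^{z_-^2+o(1)}$, and all but $o(n)$ jobs have $\theta_j>n^{-1/2}$.*

*(c) If $z<-1$, then $v(x_{\rm mopt})=\Omega(|\Delta|)$.*

*Proof.* (a) By (3)–(5), $Ne^{-\tau}\le|\Delta|+K\tau+\tilde O(\sqrt n)$. This gives the lower bound on $\tau$, and then $u(x_{\rm mopt})\le U(\tau)+\tilde O(1)=o(n)$.

At a fixed time $T\ge1$, the ideal job thresholds are independent, with mean $(1-e^{-T})/T$ and variance $O(T^{-2})$. They are monotone in $T$. Chebyshev's inequality on a geometric grid of ratio $1+1/\ell$ shows that their sum is $(1+o(1))N(1-e^{-T})/T$, uniformly for $1\le T\le N$. By Lemma 2, faulty jobs change the sum by $\tilde O(1/T)$.

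(b) Here $\tau\ge T_0$ by (a), and Lemma 3 applies. Let $z_-^2<\zeta^2<\gamma<1$ with $\zeta>0$. If $\tau\ge\exp(\ell^\gamma)$, then $Y(T)<-\zeta W$ for some $T\in[\ell^4,\tau]$. Quite surely $U(\ell^4)=0$, so (3) gives $D(T)<0$, which is impossible.

Conversely, suppose $z<0$ and $\tau\le\exp(\ell^\gamma)$ for a fixed $\gamma\in(0,z^2)$. Then (3) and (5) give $Y(\tau)\le\Delta+n^{o(1)}$, contradicting Lemma 3(a). For $z\ge0$ the lower bound follows from (a).

Finally, $\tau\le n^{0.1}$, and only $o(n)$ streams have a point in $[0,n^{0.1}]\times[0,n^{-1/2}]$.

(c) By (3) and (5), $Kv(x_{\rm mopt})\ge|\Delta|-|Y(\tau)|-\tilde O(1)$. If $|\Delta|>n^{0.6}$, use (4). Otherwise $\tau\ge T_0$ by (a), and we use Lemma 3(a) with $\gamma=1$ and $1<\zeta<|z|$. ∎

## 5 The Job-Optimal Solution

Now the machines are the receivers, and $\lambda=A(x_{\rm jopt})$ is the duration of the run.

### 5.1 One Clock for Each Type

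Give each machine $d$ independent unit-rate Poisson processes on $[0,\infty)^2$, one for each type. While a job of type $i$ is active, advance a clock $t_i$ and read the type-$i$ processes of all machines, ignoring values above $1$. The unread parts remain independent Poisson processes. So the points that are read form streams as in Lemma 2, where we continue with type 1 after termination. At clock vector $t$, the elapsed time is $|t|$.

For any nonzero $t\in\mathbb R_{\ge0}^d$, take machine $m$'s points of each type $i$ with time at most $t_i$, and sort them all by value. Their types form a sequence of independent letters with law $t/|t|$. Define:

* $X_m(t)$, the type counts of the closed prefix of this sequence;
* $X_m^\circ(t)$, the counts of only those points in the prefix with value at most $1$;
* $\theta_m(t)$, the minimum of $1$ and the last value in the prefix.

The last two describe the ideal holding and threshold of $m$ when the clocks show $t$. Write $H(t)$, $H^\circ(t)$ and $B(t)$ for the respective sums over all machines. In this section,
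$$Y(T)=\alpha\cdot H(Tp)-\kappa n,\qquad T_0=1,\qquad \tau=N .$$

**Claim 5.** *The process $Y$ satisfies (Y1)–(Y3). Moreover, q.s., for all $t$ with $1\le|t|\le N$ and with $y=t/|t|-p$,*
$$H^\circ(t)=B(t)\,t+\tilde O(\sqrt n), \tag{7}$$
$$H(t)=n\mu(p+y)+\tilde O(\sqrt n),\qquad |H(t)|-|H^\circ(t)|\ge ne^{-|t|}-\tilde O(\sqrt n), \tag{8}$$
$$H(t)-H(|t|p)=\kappa n\big(y+(\beta\cdot y)p\big)+O(n|y|^2)+\tilde O\big(\sqrt{n|y|}+1\big). \tag{9}$$

*Proof.* Different machines are independent, and each machine's variables depend only on its $K$ lowest points. If $t\le t'$ coordinatewise, these points are the same throughout the box $[t,t']$ except with probability at most $K|t'-t|/|t'|$.

In particular, $X_m(Tp)$ and $X_m(e^hTp)$ have the same law and differ with probability $O(h)$. Bernstein's inequality gives (Y2). Counting the machines whose lowest points change gives (Y3).

Define $Z(T)$ like $Y(T)$, but using only type-$i$ points with times in $(p_iT/\ell^4,\,p_iT]$. By Lemma 1, it is centered with variance $\sigma^2n$. The variables $Z(\ell^{4k})$ use disjoint time intervals, so they are independent. Corresponding summands of $Y(T)$ and $Z(T)$ have the same law and differ with probability $O(\ell^{-4})$. Bernstein's inequality gives (Y1).

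For fixed $t$, optional stopping at the value $\theta_m(t)$ gives $\mathbb EX_m^\circ(t)=t\,\mathbb E\theta_m(t)$. Also, $|t|\theta_m(t)$ is dominated by a sum of $K$ unit exponentials. Bernstein's inequality now gives (7) q.s. It gives (8) as well, since a machine has no point of value at most $1$ with probability $e^{-|t|}$. For (9), combine it with (2) and the bound $\Pr(X_m(t)\ne X_m(|t|p))=O(|y|)$.

To obtain these estimates for all $t$, take a union bound over a grid of mesh $n^{-2}$. Quite surely, in each grid cell at most $\ell$ machines change their $K$ lowest points, and $|t|\theta_m(t)=\tilde O(1)$ for all $m$. ∎

### 5.2 Where the Algorithm Stops

**Claim 6.** *W.h.p., $\lambda\ge(1-o(1))L$, $\ B(x_{\rm jopt})=(1+o(1))N/\lambda$, and*
$$\Delta-Y(\lambda)\le O(u(x_{\rm jopt}))+o(\sqrt n). \tag{10}$$

*Proof.* Before time $1$, no job exhausts its list and there are at most $n+o(n)<N$ hits. So $\lambda\ge1$.

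Let $t$ be the final clock vector, and put $u=u(x_{\rm jopt})$. By Theorem 2(a), $u\le u(x_{\rm mopt})=o(n)$. By Lemma 2,
$$H^\circ(t)=Np+O(u)+\tilde O(1).$$
Comparing with (7) gives $\lambda B(t)=(1+o(1))N$ and $|y|=O(u/n)+\tilde O(n^{-1/2})$. Faulty machines change $\lambda B(t)$ by $\tilde O(1)$, which proves the second assertion.

Now (8) and (2) give $ne^{-\lambda}\le|\Delta|+O(u)+\tilde O(\sqrt n)$. Since $u\le\lambda$, the first assertion follows.

Finally, $\alpha\cdot(y+(\beta\cdot y)p)=\mathbf 1\cdot y=0$. Using $\alpha\ge0$ and (9), we obtain
$$N-O(u)-\tilde O(1)\le\alpha\cdot H^\circ(t)\le\alpha\cdot H(t)=\kappa n+Y(\lambda)+O(u)+o(\sqrt n).$$
This is (10). ∎

**Claim 7.** *W.h.p., every $T\in[\ell^4,N]$ with $Y(T)\ge\Delta+\sqrt n$ satisfies $\lambda\le T$.*

*Proof.* We adjust the clocks so that the surplus is spread over all types. Put $G=H(Tp)-(\kappa n+Y(T))p$. Then $\alpha\cdot G=0$, and $G=\tilde O(\sqrt n)$ by (8). Set
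$$y=-\frac{G-(\mathbf 1\cdot G)p}{\kappa n},\qquad t^*=T(p+y).$$
Then $|t^*|=T$. Since $\beta\cdot G=\mathbf 1\cdot G$, we have $\kappa n(y+(\beta\cdot y)p)=-G$. So (9) gives
$$H(t^*)=(\kappa n+Y(T))p+\tilde O(n^{1/4}),$$
and hence $H_i(t^*)\ge p_iN+c\sqrt n$ for every $i$. Quite surely, every machine has $K$ points of type 1 with time at most $p_1\ell^4/2$ and value at most $1$. Thus $H^\circ(t^*)=H(t^*)$.

Suppose that $\lambda>T$. Consider the first moment at which some clock $t_i$ reaches $t_i^*$, so that $t\le t^*$. Each machine has the same type-$i$ points at $t$ as at $t^*$, and a subset of the other points. Deleting points of other types cannot remove a type-$i$ point from the closed prefix. Therefore $H_i^\circ(t)\ge H_i^\circ(t^*)$. By Lemma 2, the machines then really hold more than $p_iN$ jobs of type $i$, which is impossible. ∎

**Theorem 3.** *W.h.p. the following hold for $\lambda=A(x_{\rm jopt})$.*

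*(a) $\lambda\ge(1-o(1))L$ and $B(x_{\rm jopt})=(1+o(1))N/\lambda$.*

*(b) If $|z|<1$, then $\ln\lambda=\ell^{z_+^2+o(1)}$.*

*(c) If $z>1$, then $u(x_{\rm jopt})=\Omega(\Delta)$.*

*Proof.* Part (a) is contained in Claim 6. The upper bound in (b) follows from Lemma 3(b) and Claim 7. The lower bound follows from (a) when $z\le0$. If $z>0$ and $\lambda\le\exp(\ell^\gamma)$ for a fixed $\gamma\in(0,z^2)$, then $u(x_{\rm jopt})\le\lambda=n^{o(1)}$, and (10) contradicts Lemma 3(a). Part (c) follows from (10) and Lemma 3(a) with $\gamma=1$ and $1<\zeta<z$. ∎

## 6 Properties of the Set of All Solutions

Outside the window, we now know that the longer side is left with many unassigned jobs or unfilled machines even when it proposes. To see that this forces the extreme solutions together, we adapt the integral method of Knuth [10] and Pittel [13, 14].

**Lemma 5.** *Fix $\delta>0$. There is a constant $C_\delta$ such that w.h.p. every solution $x$ satisfies the following.*

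*(a) If $u(x)\ge\sqrt n$, then $B(x)\le\ln(N/u(x))+2$.*

*(b) If $v(x)\ge\sqrt n$, then $A(x)\le(1+\delta)\ln(n/v(x))+C_\delta$.*

*Proof.* We count assignments together with the order in which each machine ranks its own jobs. Let $k_m\le K$ be the number of jobs on $m$. For a full machine, the probability of the prescribed order with threshold in $d\theta$ is $\theta^{k_m-1}d\theta/(k_m-1)!$. Given the scores of the used edges, the probability that no edge blocks is
$$\prod_{jm\text{ unused}}(1-\theta_j\theta_m)\le\exp\Big(-\sum_{jm\text{ unused}}\theta_j\theta_m\Big).$$

(a) Fix $u$, and put $N'=N-u$ and $B_0=\ln(N/u)+2$. All machines are full. No closed word is a proper prefix of another, so the concatenation of the machines' job sequences determines the ordered assignment. Hence there are at most $N!/u!$ ordered assignments.

Each unassigned job contributes a factor $e^{-B}$. Integrating the threshold of a job on $m$ contributes at most $1/(B-\theta_m)$. For $B\ge2$,
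$$\prod_m(B-\theta_m)^{-k_m}\le B^{-N'}\exp\Big(2\sum_mk_m\theta_m/B\Big)\le e^{2K}B^{-N'}.$$
The convolution of the densities $\theta^{k_m-1}/(k_m-1)!$ on $[0,\infty)$ is $B^{N'-1}/(N'-1)!$. So the expected number of solutions with this $u$ and with $B\ge B_0$ is at most
$$\frac{e^{2K}N!}{u!\,(N'-1)!}\int_{B_0}^\infty e^{-uB}\,\frac{dB}B=O(N)\binom Nue^{-uB_0}=O(Ne^{-u}).$$
The sum over $u\ge\sqrt n$ tends to zero.

(b) Fix $v$. All jobs are assigned. An ordered assignment is determined by the machines that are not full, their numbers of jobs, and the concatenation of all job sequences. This gives at most $\binom nvK^vN!$ possibilities.

Let $A_m\le K$ be the sum of the thresholds of the jobs on $m$. A machine that is not full contributes at most $e^{K-A}$. Integrating the threshold of a full machine contributes at most $(A-A_m)^{-k_m}$. For $A\ge2K$, the product of the latter factors is at most $e^{2K}A^{-N+Kv}$, as in (a).

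The sum of the $N$ job thresholds has density at most $A^{N-1}/(N-1)!$ on $[0,N]$. So, for $A_0\ge 2K$, the expected number of solutions with this $v$ and with $A\ge A_0$ is at most
$$O(N^2)\,\sup_{A\ge A_0}\Big(\frac{enK}v\,A^Ke^{K-A}\Big)^v .$$
For $A_0=(1+\delta)\ln(n/v)+C_\delta$ and large $C_\delta$, this is $O(N^2e^{-v})$. Sum over $v\ge\sqrt n$. ∎

**Lemma 6.** *W.h.p., every solution satisfies $R(x)=(1+o(1))\,nA(x)/N$.*

*Proof.* The rank of job $j$ is $r_j(\theta_j)$, where $r_j(a)$ counts the machines with $a_{jm}\le a$. For fixed $\delta\in(0,1)$, put
$$\Gamma_j=\sup_{a\in[0,1]}\big(|r_j(a)-na|-\delta na\big)\le2+\sum_{k=1}^n\big(|r_j(k/n)-k|-\delta k\big)_+ .$$
By Chernoff bounds, $\mathbb E\Gamma_j$ is bounded in terms of $\delta$ alone. Every solution satisfies
$$|NR(x)-nA(x)|\le\delta nA(x)+\sum_j\Gamma_j .$$
Since $A(x)\ge A(x_{\rm jopt})\ge(1-o(1))L\to\infty$, Markov's inequality shows that the last sum is w.h.p. $o(nA(x))$ for all solutions at once. ∎

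*Proof of Theorem 1.* (a) By Lemma 6 and Theorem 2(a),
$$R(x_{\rm jopt})=(1+o(1))A(x_{\rm jopt})/\kappa,\qquad R(x_{\rm mopt})=(1+o(1))\,n/B(x_{\rm mopt}).$$
Theorems 3(b) and 2(b) give the stated formulas. In $x_{\rm jopt}$, at most $\sqrt n\,A(x_{\rm jopt})=o(n)$ jobs have threshold above $n^{-1/2}$. In $x_{\rm mopt}$, all but $o(n)$ do. So almost all jobs change machines.

(b) Here $L=\ln(n/|\Delta|)+o(1)$. Every solution satisfies $A(x_{\rm jopt})\le A(x)\le A(x_{\rm mopt})$.

If $z>1$, then Theorem 3(c) and Lemma 5(a) give $B(x_{\rm jopt})\le L+O(1)$. Hence $A(x_{\rm jopt})\ge(1-o(1))N/L$ by Theorem 3(a). On the other hand, $A(x_{\rm mopt})\le(1+o(1))N/L$ by Theorem 2(a).

If $z<-1$, then Theorem 2(c) and Lemma 5(b) give $A(x_{\rm mopt})\le(1+o(1))L$. On the other hand, $A(x_{\rm jopt})\ge(1-o(1))L$ by Theorem 3(a).

So all solutions have $A(x)=(1+o(1))\bar A$, where $\bar A$ is $N/L$ in the first case and $L$ in the second. Lemma 6 gives the ranks. Both extreme solutions also have $B=O(n/\bar A)$.

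It remains to count the jobs that change machines. Fix a large constant $k$, and set aside:

* the $o(n)$ jobs that are unassigned in $x_{\rm mopt}$;
* the $O(n/k)$ jobs with threshold above $k\bar A/n$ in $x_{\rm mopt}$;
* the $O(n/k)$ jobs that, in either extreme solution, are on a machine with threshold above $k/\bar A$;
* the $o(n)$ jobs whose thresholds in the two extreme solutions differ by more than $k^{-4}\bar A/n$.

The last count holds because these differences are nonnegative and sum to $o(\bar A)$.

A remaining job that changes machines has two edges with the following properties. Their $b$-scores are at most $k/\bar A$, and their $a$-scores are at most $k\bar A/n$ and within $k^{-4}\bar A/n$ of each other. A given job has such a pair of edges with probability at most
$$n^2\Big(\frac k{\bar A}\Big)^2\cdot\frac{k\bar A}n\cdot\frac{2\bar A}{k^4n}=\frac2k,$$
independently of the other jobs. So w.h.p. only $O(n/k)$ jobs change machines, and $k$ is arbitrary. A job with the same machine in both extreme solutions has that machine in every solution. ∎

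Theorem 1 has a consequence for the objective studied in [4], the total congestion $\sum_m(\operatorname{load}(m)-q)_+$. Inside the window, minimizing it is very costly for the jobs and saves little.

**Corollary 1.** *Under the hypotheses of Theorem 1(a), w.h.p. $R(x_{\rm mopt})/R(x_{\rm jopt})=n^{1-o(1)}$, while the total congestion of $x_{\rm jopt}$ exceeds that of $x_{\rm mopt}$ by at most $n^{1/2+o(1)}$.*

*Proof.* The ratio follows from Theorem 1(a). Total congestion equals the total assigned size, minus $qn$, plus the total unused capacity. So the excess is at most $s_d\,u(x_{\rm mopt})+q\,v(x_{\rm jopt})$.

Both algorithms run for time at least $(1-o(1))L=(\tfrac12-o(1))\ell$. By that time, w.h.p. at most $n^{1/2+o(1)}$ streams have fewer than $K$ points. By Lemma 2, all other receivers, apart from $\tilde O(1)$ faulty ones, are assigned (for jobs) or full (for machines). ∎

## References

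1. I. Ashlagi, Y. Kanoria, and J. D. Leshno. Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, 125(1):69–98, 2017.
2. P. Biró, A. Hassidim, A. Romm, R. I. Shorrer, and S. Sóvágó. The large core of college admission markets: Theory and evidence. arXiv:2010.08631.
3. L. Cai and C. Thomas. The short-side advantage in random matching markets. arXiv:1910.04406.
4. Á. Cseh and B. C. Dean. Improved algorithmic results for unsplittable stable allocation problems. arXiv:1411.6818.
5. D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, 23:143–155, 1956.
6. B. C. Dean, M. X. Goemans, and N. Immorlica. The unsplittable stable marriage problem. In *IFIP TCS*, pages 65–75. Springer, 2006.
7. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.
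8. O. Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 16:508–534, 1988.
9. Y. Kanoria, S. Min, and P. Qian. The competition for partners in matching markets. arXiv:2006.14653.
10. D. E. Knuth. *Mariages stables et leurs relations avec d'autres problèmes combinatoires*. Les Presses de l'Université de Montréal, 1976.
11. A. Kolmogoroff. Über das Gesetz des iterierten Logarithmus. *Mathematische Annalen*, 101:126–135, 1929.
12. S. Mauras, P. Prałat, and A. Vetta. A direct proof of the short-side advantage in random matching markets. arXiv:2501.05574.
13. B. Pittel. The average number of stable matchings. *SIAM Journal on Discrete Mathematics*, 2:530–549, 1989.
14. B. Pittel. On likely solutions of the stable matching problem with unequal numbers of men and women. arXiv:1701.08900.
15. A. Potukuchi and S. Singh. Unbalanced random matching markets with partial preferences. arXiv:2402.09667.
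16. R. Rheingans-Yoo. Large random matching markets with localized preference structures can exhibit large cores. *Games and Economic Behavior*, 144, 2024.
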